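# Adaptive Seeding with Non-Vanishing Arrival Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding, a campaign rewards some of the users it can reach, waits for their friends to arrive, and spends the remaining budget on influential friends. Horel and Singer gave a $(1-1/e)$-approximation for linear influence functions. For general monotone submodular functions, the best published ratio is $(1-1/e)^2\approx 0.400$.

We improve both guarantees when the arrival probabilities are at least an arbitrary constant $p>0$. For every monotone submodular function we obtain a polynomial-time $(1-1/e-\varepsilon)$-approximation, which is optimal. This covers the independent cascade and linear threshold models. For linear functions we obtain a ratio strictly above $1-1/e$ for every $p$. It is $0.856$ when all friends arrive and $0.812$ when each arrives with probability at least one half.

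## 1. Introduction

Influence maximization asks for a small set of users whose adoption of a product spreads widely [11]. A campaign can often contact only a *core set* of users, whose friends are far more influential than they are. Adaptive seeding [16] models this situation in two stages. The campaign first pays some core users, whose friends then arrive at random. It then pays some of the friends who arrived. One budget covers both stages.

**Known guarantees.** Horel and Singer [10] give $(1-1/e)$-approximations for linear influence functions, a class that excludes independent cascades and linear thresholds. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer [3] handle all monotone submodular functions, with ratio $(1-1/e)^2$. They ask whether the second factor of $1-1/e$ is necessary.

**Warmup.** Suppose that every friend arrives. As observed in [3], the friends selected through one core user can be cut into blocks of $1/\varepsilon$ nodes. Paying for the core user once per block increases the cost only slightly. Blocks can be enumerated, so a greedy algorithm achieves $1-1/e-\varepsilon$.

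With random arrivals this argument breaks down. A core user may supply no seeds in most realizations and a great many in a few, while its blocks must be paid for in advance. However, in any one realization only a few core users supply many seeds. Their list therefore carries little information about the arrivals, and we can try to make it independent of them. The obstacle is a node that is both very influential and very unlikely to arrive. This suggests the following question.

> *How well can a network be adaptively seeded when arrivals are not rare?*

**Main results.** Fix $p>0$ and $\varepsilon>0$, and suppose that all arrival probabilities are at least $p$.

1. For every monotone submodular influence function, a randomized polynomial-time algorithm achieves ratio $1-1/e-\varepsilon$ (Proposition 2). The constant $1-1/e$ is optimal. Thus the guarantee of [10] extends, up to $\varepsilon$, to all monotone submodular functions, and the question of [3] has a negative answer for every fixed $p$.

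2. For linear functions, a deterministic polynomial-time algorithm achieves ratio $\alpha(p)-\varepsilon$, where $\alpha(p)\ge 1-e^{-1-\sqrt p/2}>1-1/e$ (Proposition 3). In particular:

| $p$ | $1$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| Ratio in [10] | 0.632 | 0.632 | 0.632 | 0.632 |
| Lower bound on $\alpha(p)$ | 0.856 | 0.812 | 0.724 | 0.663 |

The main experiments of [10] use $p=1$, and others go down to $p=0.01$. Our improvements concern the approximation ratio only. The exponents in our running times depend on $p$ and $\varepsilon$, and the algorithms are much slower than those of [10]. We do not determine the optimal ratio for submodular functions with unrestricted probabilities.

**Paper organization.** Section 2 defines the model. Section 3 shows how to decouple an optimal policy from the arrivals. Section 4 presents the two algorithms, and Section 5 discusses related work. The proofs are in the appendices.

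## 2. Model

Let $X$ be the core set and $U=\mathcal N(X)$ its set of neighbors. Write $m=|X|$ and $n=|U|$.

**The adaptive seeding model.** The *realization* $R\subseteq U$ contains each node $u$ independently with probability $p_u\ge p$. A policy chooses $S\subseteq X$ with $|S|\le k$ and observes $R\cap\mathcal N(S)$. It then selects $T\subseteq R\cap\mathcal N(S)$ with $|S|+|T|\le k$. Its value is $\mathbb E f(T)$, and the optimal value is

$$
\mathrm{OPT}=\max_{S\subseteq X,\ |S|\le k}\ \mathbb E\Big[\max_{T\subseteq R\cap \mathcal N(S),\ |T|\le k-|S|}f(T)\Big].
$$

An algorithm must carry out both stages in polynomial time. We may assume $2\le k\le m+n$. We write $S^*$ and $T^*=T^*(R)$ for the choices of a fixed deterministic optimal policy. Throughout, $0<\varepsilon<1/10$, and the constants in $O(\varepsilon)$ are absolute.

**Influence functions.** The function $f:2^U\to\mathbf R_+$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. We write $f(T\mid A)=f(A\cup T)-f(A)$. It is *linear* if $f(T)=\sum_{u\in T}w_u$. For independent cascades and linear thresholds, averaging over polynomially many live-edge graphs [11] gives a monotone submodular oracle that, with high probability, is within a factor $1\pm\varepsilon$ on all sets.

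Seeding one core neighbor of $u$ and waiting for $u$ is feasible. Hence

$$
f(\{u\})\le \mathrm{OPT}/p\qquad(u\in U). \tag{1}
$$

If $k$ is bounded by a constant, we can enumerate all choices in both stages. The value of each $S$ can be estimated by sampling, using (1), or computed exactly by dynamic programming if $f$ is linear. We may therefore assume $k\ge k_0(\varepsilon,p)$.

**Hardness.** With one core node and all probabilities equal to one, the second stage is submodular maximization under a cardinality constraint. Any fixed ratio above $1-1/e$ then requires superpolynomially many value queries [14], and is NP-hard for coverage functions [8].

For linear functions, some lower bound on the probabilities is necessary to beat $1-1/e$. Take a maximum coverage instance with budget $s$. Let its sets be the core nodes, and put $w_u=1$, $p_u=\varepsilon/n$ and $k=s+1$. A set $S$ of size at most $s$ has value within a factor $1-\varepsilon$ of $\varepsilon|\mathcal N(S)|/n$, and a set of size $s+1$ has value zero. The hardness result of [8] therefore applies.

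## 3. Decoupled Policies

A *block* is a nonempty set of at most $D$ nodes of $U$ that have a common core neighbor. In this section and in Section 4.1, $D$ is the least positive integer with

$$
\frac{\ln(e(D+1))}{D}\le\frac{\varepsilon^6p^2}{32}.
$$

We will show that a nearly optimal selection can be assembled from blocks, with the number of blocks allotted to each core node independent of the arrivals.

### 3.1 Reserving Influential Nodes

Put $h=\lfloor\varepsilon k\rfloor\ge\varepsilon k/2$. Let $H$ be the result of $h$ greedy steps for the submodular function $F(B)=\mathbb E f(R\cap B)$, with $H=U$ if $n\le h$. We call these nodes *reserved*. The algorithm will seed a core neighbor of each of them and select all of $Q=R\cap H$. This costs at most $2h\le k$, so $F(H)\le\mathrm{OPT}$.

For $u\notin H$, the marginal value $F(\{u\}\mid H)=p_u\,\mathbb E f(\{u\}\mid Q)$ is at most the gain of each greedy step. These gains sum to $F(H)$. Thus

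$$
\mathbb E f(Q)\le\mathrm{OPT},\qquad
\mathbb E f(\{u\}\mid Q)\le\frac{2\,\mathrm{OPT}}{ph}\quad(u\notin H), \tag{2}
$$

where the factor $2$ leaves room for sampling errors.

Inequality (2) controls a node chosen without seeing $Q$. The next lemma also controls small sets chosen after seeing $Q$.

**Lemma 1.** *Let $L\subseteq U\setminus H$ be a random set, arbitrarily correlated with $Q$. If $\mathbb E|L|\le\varepsilon^3pk/4$, then $\mathbb E f(L\mid Q)\le3\varepsilon\,\mathrm{OPT}$.*

The idea is that the union of about $1/\varepsilon$ independent copies of $L$ adds little to $Q$, while $L$ adds little to this union. All proofs for this section are in Appendix A.

### 3.2 From Optimal to Decoupled Policies

We use the following form of Marton's coupling inequality [13], which we prove for completeness. Here $I$ denotes mutual information, with natural logarithms.

**Lemma 2.** *Let $Z$ be a random subset of a finite set, with independent membership indicators, and let $J$ be a finite-valued random variable. Let $W\subseteq Z$ be a function of $(Z,J)$ with $|W|\le k$. On an extension of the probability space there is a random set $Y$, distributed as $Z$ and independent of $J$, such that*

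$$
\mathbb E|W\setminus Y|\le\sqrt{2k\,I(Z;J)}.
$$

We let $J$ record $Q$ and the number of additional blocks that the optimal policy needs at each core node. Lemma 2 shows that few selected nodes are lost when $J$ is made independent of the other arrivals. Lemma 1 shows that these nodes have little value.

**Proposition 1.** *There are a random set $Y\subseteq U\setminus H$, disjoint random sets $T_v\subseteq Y\cap\mathcal N(v)$, and random integers $d_v\ge0$, for $v\in S^*$, jointly distributed with $Q$, with the following properties. Write $T=\bigcup_vT_v$.*

1. *$Y$ is distributed as $R\setminus H$ and is independent of the pair $(Q,(d_v)_v)$.*
2. *Always $|T_v|\le D(1+d_v)$, $\sum_vd_v\le k/D$, and $|T|\le k-|S^*|$.*
3. *$\mathbb E f(T\cup Q)\ge(1-3\varepsilon)\mathrm{OPT}$.*

This does not yet give a nearly optimal policy. The set $T$ is tailored to $Q$, whereas a policy that samples $T$ given $Y$ faces an independent copy of $Q$. We will absorb this mismatch in the greedy analysis without any further loss.

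## 4. Algorithms

### 4.1 Submodular Influence Functions

We build a set $A$ of unreserved nodes without looking at $Q$. Its final value will be $f_H(A)=\mathbb E_Q f(A\cup Q)$. During the construction we use the monotone submodular objectives

$$
g_\tau=(1-\tau)f+\tau f_H,\qquad 0\le\tau\le1.
$$

**Lemma 3.** *Let $A$ be fixed, and let $T$ be a random set, arbitrarily correlated with $Q$. Then*

$$
\mathbb E\,g_\tau(T\mid A)\ \ge\ \mathbb E f(T\cup Q)-g_\tau(A)-\big(f_H(A)-f(A)\big).
$$

Compared with the usual greedy inequality, there is an extra loss of $f_H(A)-f(A)$. This is exactly the derivative of $g_\tau(A)$ in $\tau$. Raising $\tau$ from $0$ to $1$ while the algorithm runs therefore cancels the loss.

**Plans.** A *plan* is a vector $z=(x,t)\in\mathbf R_+^X\times\mathbf R_+$, with cost $\sum_vx_v+t$. It allots $x_v$ blocks to core node $v$ and allows $t$ second-stage nodes in total. For $Y\subseteq U\setminus H$ and $A\subseteq U$, define

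$$
\begin{aligned}
\mathrm{LP}_\tau(z,Y,A)=\max_{y\ge0}\ \ &\sum_{v,B}y_{v,B}\,g_\tau(B\mid A)\\
\text{s.t.}\ \ &\sum_By_{v,B}\le x_v\quad(v\in X),\qquad \sum_{v,B}|B|\,y_{v,B}\le t.
\end{aligned}
$$

There is one variable for each $v\in X$ and each block $B\subseteq Y\cap\mathcal N(v)$. The second constraint is imposed separately for each $Y$.

**Lemma 4.** *There is a plan $z^*$ of cost at most $(1+\varepsilon)k$ with the following property. If $Y$ is distributed as $R\setminus H$ and $A$ is any randomized function of $Y$, then for every $\tau\in[0,1]$,*

$$
\mathbb E\,\mathrm{LP}_\tau(z^*,Y,A)\ge(1-3\varepsilon)\mathrm{OPT}-\mathbb E g_\tau(A)-\mathbb E\big[f_H(A)-f(A)\big].
$$

Put $M=\lfloor(1-3\varepsilon)k\rfloor$. The algorithm runs for $M$ rounds, each of expected cost at most one. We describe it with exact expectations, and Appendix B.1 replaces them by samples.

> **Algorithm 1.**
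>
> *First stage.*
> 1. Compute $H$, and put one core neighbor of each node of $H$ into $S$.
> 2. For $i=1,\dots,M$:
>    - Let $Y$ be distributed as $R\setminus H$, and let $A_{i-1}=\mathrm{Replay}(Y,i-1)$. Choose a plan $z_i=(x^i,t^i)$ of cost at most $M$ that maximizes $\mathbb E\,\mathrm{LP}_{i/M}(z_i,Y,A_{i-1})$.
>    - Draw $v_i=v$ with probability $x^i_v/M$, and add it to $S$. With the remaining probability, put $v_i=\bot$.
>
> *Procedure* $\mathrm{Replay}(Y,j)$. Start with $A_0=\emptyset$. For $i=1,\dots,j$:
> - Compute an optimal solution $y$ of $\mathrm{LP}_{i/M}(z_i,Y,A_{i-1})$ by a fixed rule.
> - If $v_i\ne\bot$, draw $B_i=B$ with probability $y_{v_i,B}/x^i_{v_i}$. In all remaining cases, put $B_i=\emptyset$.
> - Put $A_i=A_{i-1}\cup B_i$.
>
> Return $A_j$.
>
> *Second stage.*
> 1. Observe $R\cap\mathcal N(S)$, and simulate the arrivals outside $\mathcal N(S)$ with fresh coins. Let $Y$ be the resulting realization of $U\setminus H$.
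> 2. Select $\mathrm{Replay}(Y,M)\cup Q$ if the budget allows it. Otherwise select nothing.

**Proposition 2.** *For every monotone submodular $f$ and all probabilities $p_u\ge p$, Algorithm 1 gives a feasible policy of expected value at least $(1-1/e-O(\varepsilon))\mathrm{OPT}$. Including the treatment of small budgets, it can be implemented in time $N^{\mathrm{poly}(1/\varepsilon,\,1/p)}$, where $N$ is the input size.*

The proofs of Lemmas 3 and 4 and of this proposition are in Appendix B.1. They use the lower bound on the probabilities only through (1) and (2). The proposition therefore also allows nodes with $p_u<p$, provided that each satisfies $f(\{u\})\le\mathrm{OPT}/(pk)$.

### 4.2 Linear Influence Functions

Now let $f(T)=\sum_{u\in T}w_u$, and discard the nodes of weight zero. Let $\beta(p)$ be the least $\beta>0$ satisfying

$$
\beta^{1/j}+p\beta\ge1-\frac1j\qquad\text{for all integers }j\ge1, \tag{3}
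$$

and put $\alpha(p)=1-\beta(p)$.

In this subsection the block size is $D=\lceil1/(\varepsilon p)\rceil$. A block $B$ has value and cost

$$
a(B)=\sum_{u\in B}p_uw_u,\qquad c(B)=1+p(B),\qquad\text{where } p(B)=\sum_{u\in B}p_u .
$$

A *packing* is a family of disjoint blocks. Its value and cost are the sums over its members.

We put a price $\lambda$ on the budget and lower it until the budget is spent. To prevent a small change of price from causing a large jump in cost, we rank blocks by a constant number of levels. Let $K$ be the least integer with $(1+\varepsilon)^{K-1}\ge1/\varepsilon$. Each block has a level in $\{0,\dots,K\}$. A packing is *stable* if its members have positive level and every block of positive level meets a member of at least that level.

**Lemma 5.** *If the level of one block increases by one, a stable packing can be updated in polynomial time to a stable packing with at most $D^{2K}$ new members.*

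The price at which $B$ reaches level $\ell\in\{1,\dots,K\}$ is

$$
\lambda(B,\ell)=\min\Big\{\min_{u\in B}w_u,\ \frac{a(B)}{p(B)+(1+\varepsilon)^{\ell-1}}\Big\}.
$$

> **Algorithm 2.**
> 1. Start with all levels zero and the empty packing $\mathcal P$.
> 2. Process the pairs $(B,\ell)$ in non-increasing order of $\lambda(B,\ell)$, breaking ties by increasing $\ell$. For each pair, raise $B$ to level $\ell$ and update $\mathcal P$ by Lemma 5. If an update would make $c(\mathcal P)>(1-\varepsilon)k$, discard that update and stop processing.
> 3. Seed one common core neighbor for each member of $\mathcal P$.
> 4. Select all realized nodes of $\bigcup\mathcal P$ if the budget allows it. Otherwise select nothing.

**Lemma 6.** *Let $\mathcal P$ be the packing obtained after processing a pair of price $\lambda$. For every packing $\mathcal O$,*

$$
a(\mathcal P)-\lambda c(\mathcal P)\ge(\alpha(p)-\varepsilon)\,a(\mathcal O)-\lambda c(\mathcal O).
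$$

The proof charges each block of $\mathcal O$ separately. Blocks with few nodes are approximated well by a greedy choice. Blocks with many nodes have second-stage cost at least $p$ per node, and this cost appears undiscounted on the right-hand side. Condition (3) balances the two effects.

**Proposition 3.** *For linear $f$ and all probabilities $p_u\ge p$, Algorithm 2 gives a feasible policy of value at least $(\alpha(p)-O(\varepsilon))\mathrm{OPT}$. It is deterministic and runs in polynomial time for fixed $p$ and $\varepsilon$. Moreover, $\alpha(p)\ge1-e^{-1-\sqrt p/2}$, and the bounds in the table of Section 1 hold.*

The proofs for this subsection are in Appendix B.2.

## 5. Related Work

Seeman and Singer [16] introduced adaptive seeding and gave constant-factor approximations for triggering models. The closest works to ours are [10] and [3]. From [10] we use the relaxation of a linear instance to its selection probabilities. From [3] we use the idea of enumerating small blocks. The analysis in [3] passes through non-adaptive policies, which costs its second factor of $1-1/e$. We compare directly with the adaptive optimum. Rubinstein, Seeman and Singer [15] study non-uniform costs.

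Several ingredients of Section 4.1 have precedents. Relaxations with one copy of the second-stage variables per scenario appear in two-stage submodular maximization [4] and in sample average approximation [12]. Lemma 2 is a case of Marton's inequality [13]. Choosing a random member of a candidate solution in each round is the idea of random greedy [5]. Objectives that change over time were used by Feldman [9] for sums of submodular and linear functions. Dütting et al. [7] study solutions that remain good when an unknown set is added to them, which is close to the situation in Lemma 3.

The charging argument of Lemma 6 is related to the greedy ratio $1-(1-1/r)^r$ for maximum coverage with sets of size at most $r$ [2]. Meeting a budget by walking between Lagrangian solutions is an idea from clustering [1, 6].

## Appendix A. Decoupling Proofs

**Proof of Lemma 1.** Put $r=\lceil1/\varepsilon\rceil$. Let $L_1,\dots,L_r$ be independent copies of $L$, independent of $(L,Q)$, and let $\Lambda$ be their union. By submodularity, independence and (2),

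$$
\delta:=\mathbb E f(L_1\mid Q)\le\mathbb E|L|\cdot\frac{2\,\mathrm{OPT}}{ph}\le\varepsilon^2\mathrm{OPT}.
$$

Hence $\mathbb E f(\Lambda\mid Q)\le r\delta$, and $\mathbb E f(\Lambda)\le\mathrm{OPT}+r\delta$.

The sets $L_1,\dots,L_r,L$ are independent and identically distributed. By submodularity, the expected marginal value of each over its predecessors is non-increasing along this sequence. Therefore

$$
\mathbb E f(L\mid\Lambda)\le\frac{\mathbb E f(\Lambda)}r\le\frac{\mathrm{OPT}}r+\delta.
$$

Finally, $f(L\mid Q)\le f(L\cup\Lambda\mid Q)\le f(\Lambda\mid Q)+f(L\mid\Lambda)$. Taking expectations gives

$$
\mathbb E f(L\mid Q)\le(r+1)\delta+\mathrm{OPT}/r\le3\varepsilon\,\mathrm{OPT}.\qquad\square
$$

**Proof of Lemma 2.** Order the ground set, and let $Z_u$ be the membership indicators. Put $p_u=\Pr[Z_u=1]$ and $\nu_u=\Pr[Z_u=1\mid J,Z_{<u}]$. Using fresh coins for each $u$, define $Y_u$ as follows.

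- If $\nu_u\ge p_u$, keep a zero, and keep a one with probability $p_u/\nu_u$.
- If $\nu_u<p_u$, keep a one, and change a zero to a one with probability $(p_u-\nu_u)/(1-\nu_u)$.

Given $(J,Z_{<u},Y_{<u})$, we have $Z_u=1$ with probability $\nu_u$, and so $Y_u=1$ with probability $p_u$. Thus $Y$ has the law of $Z$ and is independent of $J$.

Given $(Z,J)$, a node $u\in Z$ is missing from $Y$ with probability $q_u=(1-p_u/\nu_u)_+$. For $a>b$, the binary relative entropy satisfies

$$
\mathrm{KL}(a\|b)=\int_b^a\frac{a-s}{s(1-s)}\,ds\ge\frac{(a-b)^2}{2a}.
$$

Consequently,

$$
\mathbb E\sum_{u\in Z}q_u^2=\sum_u\mathbb E\frac{(\nu_u-p_u)_+^2}{\nu_u}\le2\sum_u\mathbb E\,\mathrm{KL}(\nu_u\|p_u)=2I(Z;J).
$$

The last equality is the chain rule, using the independence of the $Z_u$. Since $W\subseteq Z$ is determined by $(Z,J)$, Cauchy–Schwarz gives

$$
\mathbb E|W\setminus Y|=\mathbb E\sum_{u\in W}q_u\le\sqrt{k}\cdot\sqrt{2I(Z;J)}.\qquad\square
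$$

**Proof of Proposition 1.** Assign each node of $\mathcal N(S^*)$ to one fixed neighbor in $S^*$. Put $W=T^*\setminus H$, let $W_v$ be the part of $W$ assigned to $v$, and set $d_v=\lfloor|W_v|/D\rfloor$. Then $\sum_vd_v\le k/D$. The number of possible vectors $d$ is at most

$$
\sum_{d\in\mathbb Z_{\ge0}^{S^*}}(D+1)^{k/D-\sum_vd_v}=(D+1)^{k/D}\Big(1+\frac1D\Big)^{|S^*|}\le\big(e(D+1)\big)^{k/D}.
$$

Let $Z=R\setminus H$ and $J=(Q,d)$. The sets $Z$ and $Q$ are independent, so $I(Z;J)=I(Z;d\mid Q)$. This is at most the entropy of $d$, and hence

$$
I(Z;J)\le\frac kD\ln(e(D+1))\le\frac{k\varepsilon^6p^2}{32}.
$$

The pair $(Z,J)$ determines $R$, and therefore $W$. Apply Lemma 2, and put $T_v=W_v\cap Y$. Properties 1 and 2 follow immediately.

The set $L=W\setminus Y$ satisfies $\mathbb E|L|\le\varepsilon^3pk/4$. Since $T^*\subseteq T\cup Q\cup L$, we have $f(T^*)\le f(T\cup Q)+f(L\mid Q)$. Lemma 1 now gives property 3. $\square$

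## Appendix B. Proofs for the Algorithms

### B.1 Submodular Influence Functions

**Proof of Lemma 3.** Put $V=\mathbb E f(T\cup Q)$. By submodularity and monotonicity,

$$
\mathbb E f(T\mid A)\ge\mathbb E f(T\mid A\cup Q)\ge V-f_H(A).
$$

Let $Q'$ be a copy of $Q$ independent of $(T,Q)$. Submodularity gives $f(A\cup Q\cup Q')\le f(A\cup Q)+f(A\cup Q')-f(A)$. Thus

$$
\mathbb E f_H(T\mid A)=\mathbb E f(T\mid A\cup Q')\ge\mathbb E f(T\mid A\cup Q\cup Q')\ge V-2f_H(A)+f(A).
$$

Combining these inequalities with weights $1-\tau$ and $\tau$ gives the lower bound

$$
V-(1+\tau)f_H(A)+\tau f(A)=V-g_\tau(A)-\big(f_H(A)-f(A)\big).\qquad\square
$$

**Proof of Lemma 4.** Use the random objects of Proposition 1. Put $x_v=1+\mathbb E d_v$ for $v\in S^*$, put $x_v=0$ otherwise, and let $t=k-|S^*|$. This plan $z^*$ has cost at most $k+k/D\le(1+\varepsilon)k$.

Cut each $T_v$ into at most $1+d_v$ blocks by a fixed rule. For a given $Y$, let $y_{v,B}$ be the conditional probability, given $Y$, that $B$ is one of the blocks of $T_v$. Since $d_v$ is independent of $Y$,

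$$
\sum_By_{v,B}\le1+\mathbb E[d_v\mid Y]=x_v,\qquad\sum_{v,B}|B|\,y_{v,B}=\mathbb E\big[|T|\ \big|\ Y\big]\le t.
$$

So $y$ is feasible. For every fixed $A$, submodularity of $g_\tau$ shows that its objective value is at least $\mathbb E[g_\tau(T\mid A)\mid Y]$.

Conditioning on $Y$ does not change the law of $Q$. We may therefore apply Lemma 3 under this conditioning. For all $Y$ and $A$, it gives

$$
\mathrm{LP}_\tau(z^*,Y,A)\ge\mathbb E[f(T\cup Q)\mid Y]-g_\tau(A)-\big(f_H(A)-f(A)\big).
$$

Average over $(Y,A)$ and use property 3 of Proposition 1. $\square$

**Proof of Proposition 2.** We first assume exact expectations.

*The realization.* For any fixed outcome of the first stage, the pair $(Q,Y)$ in the second stage has the law of $(R\cap H,R\setminus H)$. Thus $Q$, $Y$ and the first-stage choices are independent. Each $B_i$ lies in $Y\cap\mathcal N(v_i)$, so its nodes have really arrived. If we ignore the budget check, the value of the policy is $\mathbb E f_H(A_M)$.

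*One round.* Condition on $Y$, on all earlier rounds, and on $z_i$. Then $(v_i,B_i)=(v,B)$ with probability $y_{v,B}/M$ for every nonempty block $B$. Hence

$$
\mathbb E\,g_{i/M}(B_i\mid A_{i-1})=\frac1M\,\mathbb E\,\mathrm{LP}_{i/M}(z_i,Y,A_{i-1}). \tag{4}
$$

Put $\rho=(M-1)/((1+\varepsilon)k)$, which is at least $1-5\varepsilon$ for $k\ge k_0$. The plan $\rho z^*$ has cost at most $M-1$. Its LP value is $\rho$ times that of $z^*$.

Define

$$
a_i=\mathbb E g_{i/M}(A_i),\qquad\Delta_i=\mathbb E\big[f_H(A_{i-1})-f(A_{i-1})\big].
$$

By (2), $0\le\Delta_i\le\mathrm{OPT}$. Also $\mathbb E g_{i/M}(A_{i-1})=a_{i-1}+\Delta_i/M$.

Apply Lemma 4 for each fixed history of the first stage. Its lower bound is at most $\mathrm{OPT}$, so scaling by $\rho$ loses at most $5\varepsilon\,\mathrm{OPT}$. By (4),

$$
\begin{aligned}
a_i&\ge a_{i-1}+\frac{\Delta_i}M+\frac1M\Big((1-O(\varepsilon))\mathrm{OPT}-a_{i-1}-\frac{\Delta_i}M-\Delta_i\Big)\\
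&\ge a_{i-1}+\frac1M\Big((1-O(\varepsilon))\mathrm{OPT}-a_{i-1}\Big).
\end{aligned} \tag{5}
$$

The last step uses $1/M\le\varepsilon$. Since $a_0=0$ and $g_1=f_H$, it follows that

$$
\mathbb E f_H(A_M)=a_M\ge(1-1/e-O(\varepsilon))\mathrm{OPT}.
$$

*The budget.* The first stage is always feasible, since $|S|\le h+M\le k$. Round $i$ costs at most $c_i=\mathbf 1\{v_i\ne\bot\}+|B_i|$, which lies in $[0,D+1]$. Under the conditioning used for (4), its mean is at most $(\sum_vx^i_v+t^i)/M\le1$. The Azuma–Hoeffding inequality gives

$$
\Pr\Big[\sum_ic_i>M+\varepsilon k\Big]\le\exp\Big(-\frac{2\varepsilon^2k}{(D+1)^2}\Big).
$$

Outside this event, the total cost is at most $2h+M+\varepsilon k\le k$. On this event we lose at most $k(D+1)\mathrm{OPT}/p$, by (1). The expected loss is at most $\varepsilon\,\mathrm{OPT}$ for all $k\ge k_0$, where $k_0$ is polynomial in $1/\varepsilon$ and $1/p$.

*Estimating the objectives.* By (1), all values of $f$ are at most $n\,\mathrm{OPT}/p$. The sample sizes required below by Hoeffding's inequality are therefore polynomial in $m,n,1/\varepsilon,1/p$, and they do not depend on $\mathrm{OPT}$.

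Draw one initial batch of realizations. With probability at least $1-\varepsilon$, for all $4^n$ pairs $A,B\subseteq U$, the sample mean of $f(A\cup(R\cap B))$ is within $\xi=\varepsilon\,\mathrm{OPT}/k$ of its expectation. Condition on this event, at the cost of a factor $1-\varepsilon$, and use these estimates for $F$ and $f_H$.

Each greedy step for $H$ is then within $4\xi$ of the best step. The final marginals of $F$ are at most $\mathrm{OPT}/h+4\xi\le2\,\mathrm{OPT}/h$, so (2) holds.

Each LP coefficient changes by at most $2\xi$. A feasible $y$ for a plan of cost at most $M$ has total mass at most $k$. Its objective value therefore changes by at most $2\varepsilon\,\mathrm{OPT}$.

*Choosing the plans.* In round $i$, draw fresh samples of $(Y,A_{i-1})$ by running Replay. Maximize the average LP value over plans of cost at most $M-1$. This is one linear program, with a copy of $y$ for each sample. Round every coordinate of the resulting plan up to a multiple of $1/(m+1)$. The cost is then at most $M$, and no LP value decreases.

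There are at most $(M(m+1)+1)^{m+1}$ rounded plans, and every LP value lies in $[0,kn\,\mathrm{OPT}/p]$. With polynomially many samples, the sample averages of all these plans and of $\rho z^*$ are within $\varepsilon\,\mathrm{OPT}$ of their expectations, with probability at least $1-\varepsilon$.

On that event, the solutions $y$ used in round $i$ have expected true objective value at least that of $\rho z^*$, minus $6\varepsilon\,\mathrm{OPT}$. Off that event their value is nonnegative, while the bound we need from Lemma 4 is at most $\mathrm{OPT}$. Thus (5) still holds, with a larger absolute constant. The budget analysis is unchanged.

*Running time.* Replay solves at most $M$ linear programs using the stored plans. Each has at most $m(n+1)^D$ variables. Both $D$ and $k_0$ are polynomial in $1/\varepsilon$ and $1/p$, which gives the stated bound. $\square$

### B.2 Linear Influence Functions

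**Proof of Lemma 5.** Let $B_0$ be the block whose level increased. Rebuild the packing for $\ell=K,K-1,\dots,1$, using the new levels. At level $\ell$, first keep every old member of that level that is disjoint from the blocks chosen so far. Then add disjoint blocks of level $\ell$ until none can be added. The result is stable.

Let $n_\ell$ count the new members of level at least $\ell$, and let $r_\ell$ count the dropped members of level at least $\ell$. A dropped member meets a new member of strictly higher level. Each block meets at most $D$ disjoint blocks, so $r_\ell\le Dn_{\ell+1}$.

By the stability of the old packing, a new member other than $B_0$ meets an old member of at least its own level. That old member must have been dropped. Hence

$$
n_\ell\le1+Dr_\ell\le1+D^2n_{\ell+1}.
$$

Since $n_{K+1}=0$ and $D\ge2$, we obtain $n_1\le D^{2K}$. $\square$

**Proof of Lemma 6.** Scale the weights so that $\lambda=1$, and write $\beta=\beta(p)$. Put $e_u=p_u(w_u-1)$ and $e(B)=\sum_{u\in B}e_u$, so that $a(B)-c(B)=e(B)-1$. The processing order gives two facts.

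- **(i)** If $B$ has level $\ell\ge1$, then $e_u\ge0$ for all $u\in B$, and $e(B)\ge(1+\varepsilon)^{\ell-1}$.
- **(ii)** If $e_u>0$ for all $u\in B$, and $B$ has level at most $\ell<K$, then $e(B)\le(1+\varepsilon)^\ell$.

Indeed, in (i) we have $\lambda(B,\ell)\ge1$. In (ii) the pair $(B,\ell+1)$ has not been processed, so $\lambda(B,\ell+1)\le1$.

Give a node $u$ in a member $P\in\mathcal P$ the share $\sigma_u=e_u(1-1/e(P))$, and give uncovered nodes share zero. By (i) the shares are nonnegative, and they sum to $a(\mathcal P)-c(\mathcal P)$. It therefore suffices to prove that every block $B$ satisfies

$$
\sum_{u\in B}\sigma_u\ge(1-\beta-\varepsilon)a(B)-c(B). \tag{6}
$$

Deleting a node with $w_u\le1$ does not increase the left side or decrease the right side. If no node remains, the right side is $-1$ and (6) holds. So assume that $e_u>0$ throughout $B$.

List $B$ as $u_1,\dots,u_j$ in non-decreasing order of $\ell_i$, the level of the member covering $u_i$. Take $\ell_i=0$ if $u_i$ is uncovered. Put

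$$
E_i=e(\{u_1,\dots,u_i\}),\qquad F_i=\max(1,E_i).
$$

The prefix $\{u_1,\dots,u_i\}$ is a block, and by stability its level is at most $\ell_i$. We claim that

$$
e_{u_i}-\sigma_{u_i}\le e_{u_i}\big(1/F_i+\varepsilon\big). \tag{7}
$$

If $\ell_i=0$, then (ii) gives $F_i=1$, and (7) holds. Otherwise let $P$ cover $u_i$, so that the left side equals $e_{u_i}/e(P)$. If $\ell_i<K$, then (i) and (ii) give $F_i\le(1+\varepsilon)e(P)$. If $\ell_i=K$, then (i) gives $1/e(P)\le\varepsilon$. Both cases imply (7).

Next, $e_{u_1}/F_1=\min(1,E_1)$. For $i\ge2$, the identity $E_i=\min(1,E_i)+F_i-1$ gives

$$
\frac{e_{u_i}}{F_i}\le\min(1,E_i)-\min(1,E_{i-1})+1-\frac{F_{i-1}}{F_i}.
$$

Summing over $i$, we obtain

$$
\sum_{i=1}^j\frac{e_{u_i}}{F_i}\le1+\sum_{i=2}^j\Big(1-\frac{F_{i-1}}{F_i}\Big). \tag{8}
$$

If $E_j\le1$, the last sum is zero. Otherwise $F_j=E_j$. Apply the arithmetic–geometric mean inequality to the $j$ numbers $F_1/F_2,\dots,F_{j-1}/F_j,\beta F_j$, whose product is at least $\beta$. With (3), this gives

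$$
\sum_{i=2}^j\frac{F_{i-1}}{F_i}+\beta E_j\ge j\beta^{1/j}\ge j-1-\beta pj.
$$

In either case, the last sum in (8) is at most $\beta(E_j+pj)\le\beta a(B)$. Combining this with (7) and (8),

$$
\sum_{u\in B}\sigma_u\ge E_j-1-\beta a(B)-\varepsilon E_j\ge a(B)-c(B)-(\beta+\varepsilon)a(B).
$$

This is (6). $\square$

**Proof of Proposition 3.**

*A comparison packing.* As in [10], put $q_u=\Pr[u\in T^*]/p_u\in[0,1]$. Then

$$
\sum_up_uq_u\le k-|S^*|,\qquad\sum_up_uq_uw_u=\mathrm{OPT}.
$$

Choose a random set that contains each $u$ with probability $q_u$. Assign its nodes to neighbors in $S^*$, and cut each part into as few blocks as possible. The expected number of blocks is at most $|S^*|+\sum_uq_u/D\le|S^*|+\varepsilon k$. The resulting random packing $\mathcal O$ therefore satisfies

$$
\mathbb E a(\mathcal O)=\mathrm{OPT},\qquad\mathbb E c(\mathcal O)\le(1+\varepsilon)k.
$$

Replace $\mathcal O$ by the empty packing with probability $3\varepsilon$. Its expected value is now $(1-3\varepsilon)\mathrm{OPT}$, and its expected cost is at most $(1-2\varepsilon)k$.

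*The final packing.* By Lemma 5, an update raises the cost by at most $(D+1)D^{2K}$. This is at most $\varepsilon k$ for $k\ge k_0$. If the algorithm stops because of the budget, then $c(\mathcal P)\ge(1-2\varepsilon)k$. Averaging Lemma 6 over $\mathcal O$ gives

$$
a(\mathcal P)\ge(\alpha(p)-\varepsilon)(1-3\varepsilon)\mathrm{OPT}.
$$

If instead every pair is processed, all singletons have positive level. By stability $\mathcal P$ then covers $U$, and $a(\mathcal P)\ge\mathrm{OPT}$.

*The second stage.* The remaining budget $b=k-|S|$ exceeds the expected number of realized nodes of $\bigcup\mathcal P$ by at least $\varepsilon k$. A realized node is selected whenever fewer than $b$ of the others realize. By the Chernoff bound, this fails with probability at most $e^{-\varepsilon^2k/2}\le\varepsilon$, for $k\ge k_0$. The policy therefore has value at least $(1-\varepsilon)a(\mathcal P)$.

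There are at most $K(n+1)^D$ pairs to process, so the running time is polynomial for fixed $p$ and $\varepsilon$.

*The value of $\alpha(p)$.* Condition (3) is equivalent to $(1-1/j-p\beta)_+^j\le\beta$ for all $j$. We have

$$
(1-1/j-p\beta)_+^j\le\exp\Big(-1-\frac1{2j}-p\beta j\Big)\le\exp\big(-1-\sqrt{2p\beta}\big). \tag{9}
$$

For $\beta=e^{-1-\sqrt p/2}$ we have $\beta\ge1/8$, so the right side of (9) is at most $\beta$. This proves the general lower bound on $\alpha(p)$.

For the table, the first inequality in (9) settles every $j\ge(\ln(1/\beta)-1)/(p\beta)$. The finitely many remaining values are checked directly:

| $p$ | $\beta$ | Maximizing $j$ | $(1-1/j-p\beta)^j$ |
|---|---|---|---|
| 1 | 0.144 | 3 | $<0.1429$ |
| 0.5 | 0.188 | 3 | $<0.1879$ |
| 0.1 | 0.276 | 5 | $<0.2750$ |
| 0.01 | 0.337 | 13 | $<0.3369$ |

Each listed $\beta$ satisfies (3), so $\alpha(p)\ge1-\beta$ in each row. $\square$
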